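\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The exact dimension at which random projections stop being Gaussian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For an arbitrary random vector we determine, up to a factor $1+o(1)$, the largest growing number $k$ of independent Gaussian directions along which its projection is close to an isotropic Gaussian centered at the projection of a given point. Closeness is measured in the bounded-Lipschitz metric, or in total variation after a fixed amount of noise is added. The criterion consists of a thin-shell condition and two conditions on Laplace transforms of one-dimensional projections. For vectors on a sphere and fixed positive noise, we also compute the relative entropy to the Gaussian up to $o(k)$. This extends Tanaka's formula to every prior on the sphere.
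\end{abstract}

\section{Introduction}

Most low-dimensional projections of a high-dimensional distribution are nearly Gaussian. This goes back to Sudakov \cite{Sud} and to Diaconis and Freedman \cite{DF}. In spin glasses the same fact is the central limit theorem for cavity fields \cite[Section 1.7]{Tal}.

Let $x$ be a random vector in $\RR^N$, with averages written $\av{\cdot}$. Let $\Theta$ be an independent $N\times k$ matrix with iid $\cN(0,1/N)$ entries. Wee and Tatikonda \cite{WT} consider vectors for which $|x|^2/N$ concentrates at $\rho$, and the overlap $x^1\cdot x^2/N$ of two independent copies concentrates at $q$. Their conclusion, for fixed $k$, is
\begin{equation}\label{eq:intro}
\cL(\Theta^\top x\mid\Theta)\simeq\cN\big(\Theta^\top\av{x},\,(\rho-q)I_k\big).
\end{equation}
When $q=0$ the two hypotheses are also necessary \cite{DZ}.

How large can $k$ be in \eqref{eq:intro}? For the worst distribution with bounded covariance and a thin shell of constant width, Meckes \cite{Mec} found the threshold $2\log N/\log\log N$. A given distribution may allow many more directions. We find the threshold for each distribution, including its leading constant. Informally:
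\begin{quote}
\emph{Given a thin shell, $k$ projections are jointly Gaussian when one projection has a Gaussian Laplace transform at $\sqrt k$, and its free energy stays below an explicit barrier at larger parameters. These conditions are also necessary.}
\end{quote}

\paragraph{Organization.} Section \ref{sec:main} states the results, Section \ref{sec:outline} describes the proofs, and Section \ref{sec:background} discusses earlier work. Section \ref{sec:direct} proves the comparison inequality and the direct half of the main theorem. Section \ref{sec:examples} contains examples. Section \ref{sec:converse} proves the entropy formula and the converse. Four lemmas are proved in the appendix.

\subsection{Main results}\label{sec:main}

For each $N$ let $x$ be any random vector in $\RR^N$, and let $m\in\RR^N$ be deterministic. Fix a variance $v>0$ and a noise level $\sigma\ge0$, and put $c=v/(v+\sigma^2)\in(0,1]$. The setting of \eqref{eq:intro} is $m=\av x$, $v=\rho-q$, $\sigma=0$. With $\xi$ an independent standard Gaussian vector in $\RR^k$, let
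\[
\Delta(k)=\E_\Theta\,\mathrm{dist}\Big(\cL(\Theta^\top x+\sigma\xi\mid\Theta),\ \cN\big(\Theta^\top m,(v+\sigma^2)I_k\big)\Big).
\]
Here $\mathrm{dist}$ is the total variation distance if $\sigma>0$, and the bounded-Lipschitz distance if $\sigma=0$.

Let $w=(x-m)/|x-m|$, with an arbitrary unit vector chosen if $x=m$. Let $\nu$ be the law of $w$. For $t\ge0$, and $g$ a standard Gaussian vector in $\RR^N$, define
\[
Z_t(z)=\int e^{\sqrt t\,z\cdot w'-t/2}\,\nu(\ud w'),\qquad F_t(w)=\E_g\log Z_t(g+\sqrt t\,w).
\]
Thus $Z_t(z)$ is the Laplace transform of the projection along $z$, divided by the Gaussian one. The function $F_t(w)$ is the corresponding free energy with the point $w$ planted. Set $h(\theta)=-\frac12\log(1-c\theta)$. The barrier is
\begin{equation}\label{eq:barrier}
b_c(u)=\sup_{0\le\theta<1/c}\Big\{\frac{\theta u}{2}-h(\theta)\Big\}=\frac12\Big(\frac uc-1-\log\frac uc\Big)\mathbf 1_{u\ge c},
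\end{equation}
and the excess of the free energy over the barrier is
\[
\Gamma_{k,c}(w)=\sup_{0\le t\le k^2}\big\{F_t(w)-k\,b_c(t/k)\big\}\ \ge 0 .
\]
We say that a sequence $k=k_N\to\infty$ is \emph{admissible} if the following hold in probability:
\[
\text{(a) }\ \sqrt k\,\Big(\frac{|x-m|^2}{N}-v\Big)\to0,\qquad
\text{(b) }\ Z_{ck}(g)\to1,\qquad
\text{(c) }\ \frac{\Gamma_{k,c}(w)}{k}\to0 .
\]

\begin{theorem}\label{thm:main}
Fix $v>0$ and $\sigma\ge0$, and let $k=k_N\to\infty$.
\begin{enumerate}
\item If $k$ is admissible, then $\Delta(\lfloor\alpha k\rfloor)\to0$ for every $\alpha\in(0,1)$.
\item If $\Delta(k)\to0$, then $\lfloor\alpha k\rfloor$ is admissible for every $\alpha\in(0,1)$.
\end{enumerate}
\end{theorem}

No moment, symmetry or convexity assumption is made on $x$. For fixed $t>0$, the convergence $Z_t(g)\to1$ is equivalent to $w^1\cdot w^2\to0$ in probability. So (a) and (b) are the forms that thin-shell and overlap concentration take when $k$ grows. Condition (c) has no counterpart for fixed $k$. Neither of (b) and (c) implies the other (Example \ref{ex:sparse}).

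The quantity in (c) also measures how far the projection is from Gaussian above the threshold. Write $G=\sqrt N\,\Theta$, and let $\gamma_k$ be the standard Gaussian measure on $\RR^k$.

\begin{theorem}\label{thm:entropy}
For $c\in(0,1)$ and $\eps>0$ there is $k_0(c,\eps)$ such that, for all $k\ge k_0$, all $N$, and every law $\nu$ of a unit vector $w\in\RR^N$,
\[
\Big|\,\E_G\,\KL\big(\cL(Y\mid G)\,\|\,\gamma_k\big)-\av{\Gamma_{k,c}(w)}\Big|\le\eps k,\qquad\text{where } Y=\sqrt c\,G^\top w+\sqrt{1-c}\,\xi .
\]
\end{theorem}

Equivalently, the mutual information in random linear estimation is
\[
I(w;Y\mid G)=kh(1)-\av{\Gamma_{k,c}(w)}+o(k),
\]
uniformly over priors on the sphere. If $\sqrt N w$ is uniform on $\{\pm1\}^N$ and $k\asymp N$, this is Tanaka's formula \cite{Tan}. For a general prior, the supremum over $t$ is taken separately for each $w$.

Both theorems rest on an inequality that replaces $k$ projections by one projection with a random parameter. Let $L_k$ be the density of $\cL(Y\mid G)$ with respect to $\gamma_k$, evaluated at an independent standard Gaussian point. For $p>0$ put $K(t)=\E_g Z_t(g)^{1+p}$.

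\begin{theorem}\label{thm:comparison}
Let $c\in(0,1)$, $\theta_1\in(0,1/c)$ and $\eps>0$. For every sufficiently small $p>0$ there is a random variable $T\ge0$, depending only on $(c,\theta_1,\eps,p)$, such that
\begin{equation}\label{eq:mgf}
\log\E e^{p\theta T/2}\le p\,(h(\theta)+\eps)\qquad\text{for }0\le\theta\le\theta_1,
\end{equation}
and the following holds. If $T_1,T_2,\dots$ are independent copies of $T$, then for all $N$, $k$ and $\nu$,
\[
\E L_k^{1+p}\le\E K(T_1+\dots+T_k).
\]
\end{theorem}

Theorem \ref{thm:main} does not describe $\Delta$ within a factor $1+o(1)$ of the threshold, and we give no rate for the error in Theorem \ref{thm:entropy}. The directions are Gaussian throughout.

\subsection{Outline of proofs}\label{sec:outline}

We regard the coordinates of $Y$ as observations of $w$ and reveal them one at a time. Suppose the current posterior has mean $a$ and small covariance. Then the next coordinate is nearly Gaussian with a shifted mean, as in \eqref{eq:intro}, and it multiplies the $(1+p)$-th moment of the likelihood ratio by about $1+p\,h(|a|^2)$. An observation $\sqrt t\,w+g$ multiplies the same moment by at least $e^{pt|a|^2/2}$. Frullani's integral
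\begin{equation}\label{eq:frullani}
2h(\theta)=\int_0^\infty(e^{c\theta s}-1)\,e^{-s}\,\frac{\ud s}{s}
\end{equation}
expresses the first effect as a mixture of the second. The mixing variable $T$ is usually zero. With probability of order $p$, it is of order $1/p$.

The posterior covariance need not be small. However, when $T$ is nonzero it is very large, and a negligible part of it can be spent on making the covariance small. This yields a one-step inequality that holds for every posterior and has no error term. It can therefore be iterated $k$ times, which gives Theorem \ref{thm:comparison}.

By \eqref{eq:mgf}, the sum $T_1+\dots+T_k$ exceeds $t$ with probability at most about $e^{-pk\,b_c(t/k)}$. This is the source of the barrier. Reverse hypercontractivity converts (b) and (c) into bounds on $K(t)$ after a small part of $\nu$ is removed. That settles the direct part for $\sigma>0$. A second replacement argument removes the noise.

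For the converse, (b) follows because $k$ projections can simulate the observation $\sqrt t\,w+g$ for $t$ just below $ck$. Condition (c) follows from Theorem \ref{thm:entropy}, together with a covering argument when $\sigma=0$.

\subsection{Further background}\label{sec:background}

\paragraph{Relation to other results.}
\begin{itemize}
\item Meckes \cite{Mec} and Reeves \cite{Ree} give sufficient conditions for growing $k$, stated through the covariance or through two-replica integrals. Klartag \cite{Kla} reaches a power of $N$ for log-concave measures. The Haar-distributed projections in \cite{Mec,Kla} are not treated here. Meckes' theorem is a measure-theoretic version of Dvoretzky's theorem. In that analogy, Theorem \ref{thm:main} plays the part of the Milman--Schechtman formula \cite{MS} for the critical dimension of an individual norm.
\item Tanaka's formula was proved for product priors by Reeves and Pfister \cite{RP} and by Barbier, Macris, Dia and Krzakala \cite{BMDK}, after one-sided bounds in \cite{KM}. It was extended to some layered priors in \cite{Gab}. Those proofs use the structure of the prior. An error $o(k)$ in the entropy is too large to imply convergence in total variation, so Theorem \ref{thm:main} needs the finer Theorem \ref{thm:comparison}.
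\item Condition (b) says that a Gaussian shift with prior $\nu$ cannot be detected. It is closely related to subcriticality of Gaussian multiplicative chaos \cite{Kah,Sha}. Its relation to overlaps is studied in \cite{APV}.
\end{itemize}

\paragraph{Comparison to existing proof techniques.} Shrinking the covariance by a Gaussian observation is stochastic localization \cite{Eld}, in the form given in \cite{EM}. Using a one-dimensional projection theorem for each new measurement is an idea of \cite{RP,Ree}. Lemma \ref{lem:HJ} is a version of the interpolation bounds of \cite{KM,BMDK}, written as a Hamilton--Jacobi inequality in the spirit of \cite{Mou}. Lemma \ref{lem:RH} follows the use of reverse hypercontractivity in \cite{LHV}; a related comparison of affinities and second moments appears in \cite{Blocks}. The covering argument in Section \ref{sec:convproof} extends the counterexample in \cite{Mec}. The main new ingredient is Theorem \ref{thm:comparison}, which needs no concentration of the overlap or of the free energy.

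\subsection{Notation}

A \emph{field of strength $c<1$} is a pair $(g,y)$, where $g$ is standard Gaussian in $\RR^N$ and $y=\sqrt c\,g\cdot w+\sqrt{1-c}\,\xi$. A \emph{channel of length $t$} is a vector $\sqrt t\,w+g$. Different observations share $w\sim\nu$ and are otherwise independent. Their joint law is $\PP$, with expectation $\E$. Under the null law $\PP_0$, with expectation $\E_0$, all observed entries are iid standard Gaussians.

We write $L_{j,t}$ for the likelihood ratio of $j$ fields and a channel of length $t$. Thus $L_{k,0}=L_k$ and $L_{0,t}=Z_t$. We also write
\[
D(j,t)=\E\log L_{j,t},\qquad q(j,t)=\E\big|\E[w\mid\text{these observations}]\big|^2 .
\]
The expected relative entropy in Theorem \ref{thm:entropy} is $D(k,0)$. The corresponding expected total variation distance is $\frac12\E_0|L_k-1|$.

A superscript indicates another prior. The superscript $A$ refers to the unnormalized restriction of $\nu$ to a set $A$, while $\nu_A$ is the normalized restriction. For a law $\pi$ on the sphere, let
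\[
M_n(\pi)=\iint(w\cdot w')^n\,\ud\pi\,\ud\pi=\Big|\int w^{\otimes n}\ud\pi\Big|^2,\qquad M=M_1+M_2 .
\]
The letter $C$ denotes constants that never depend on $N$ or on the prior.

\section{Proof of Theorem \ref{thm:comparison} and of the direct part of Theorem \ref{thm:main}}\label{sec:direct}

\subsection{Preliminaries}

Under (a), the vector $\Theta^\top(x-m)-\sqrt v\,G^\top w$ tends to zero in norm, in probability. Such a perturbation is negligible in the bounded-Lipschitz metric. It is also negligible in total variation when $\sigma>0$. So under (a) we may work with $Y$ and $\gamma_k$ in place of $x$.

We use three standard facts.

\emph{Mehler's formula.} For $|u|<1$, let $e_u(g,y)$ be the ratio of the densities of $\cN(g\cdot u,1-|u|^2)$ and $\cN(0,1)$ at $y$. With $r=u\cdot u'$,
\begin{equation}\label{eq:mehler}
\E_g[e_ue_{u'}]=\frac{e^{ry^2/(1+r)}}{\sqrt{1-r^2}},\qquad \E_0[e_ue_{u'}]=\frac1{1-r}.
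\end{equation}

\emph{Chain rule.} The likelihood ratio of two groups of observations is the ratio for the first group, times the ratio for the second group computed with the posterior as prior. Channels of lengths $t$ and $t'$ together are equivalent to one channel of length $t+t'$. In particular, $K(t)$ and $\E_0|Z_t-1|$ are nondecreasing in $t$.

\emph{Derivatives along the channel} \cite{GSV,Eld,EM}. Let $\pi_t$ be the posterior given a channel of length $t$, with mean $a_t$ and covariance $\Sigma_t$. The channels can be coupled so that $\pi_t$ is a martingale under $\PP$. Moreover,
\begin{equation}\label{eq:immse}
\partial_tD(j,t)=\tfrac12q(j,t),\qquad \partial_tq(0,t)=\E\|\Sigma_t\|_{\HS}^2,
\end{equation}
and $q(j,t)\in[0,1]$ is nondecreasing in $t$.

\begin{lemma}\label{lem:F}
Let $I_t(w)=t/2-F_t(w)$.
\begin{enumerate}
\item We have $I_0=0$ and $0\le\partial_tI_t(w)\le2$. Also $\mathrm{Var}_g\log Z_t(g+\sqrt t\,w)\le t$.
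\item If $\nu(B)>0$, then $D^{\nu_B}(0,t)\ge\int F_t\,\ud\nu_B$.
\item For $\delta>0$, we have $I_t(w)\le-\log\nu\{w':|w'-w|\le\delta\}+t\delta^2/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Gaussian integration by parts gives $\partial_tI_t(w)=\frac12\E[|w-a_t|^2\mid w]$. The variance bound is the Gaussian Poincar\'e inequality. In item 2, the difference of the two sides is the relative entropy between the channel laws for $\nu_B$ and for $\nu$. For item 3, write
\[
I_t(w)=-\E_g\log\int e^{-t|w'-w|^2/2+\sqrt t\,g\cdot w'}\nu(\ud w'),
\]
restrict the integral to the ball, and apply Jensen's inequality.
\end{proof}

The next three lemmas are proved in Appendix \ref{app}.

\begin{lemma}[One field]\label{lem:one}
Let $\pi$ be a law on the sphere with mean $a$ and covariance $\Sigma$. For $c<1$ and $\eta>0$,
\[
h(|a|^2)\le D^\pi(1,0)\le(1+\eta)\,h(|a|^2)+C(c,\eta)\|\Sigma\|_{\HS}^2 .
\]
\end{lemma}

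\begin{lemma}[From probabilities to moments]\label{lem:RH}
Suppose that $\PP_g\{Z_t(g+\sqrt t\,w)\le\Lambda\}\ge\kappa>0$ for all $w\in A$. Then for $p\in(0,1)$,
\[
K^A\Big(\frac{1-p}{1+p}\,t\Big)\le\frac{\Lambda^p}{\kappa}.
\]
\end{lemma}

\begin{lemma}[Simulation]\label{lem:sim}
Let $\beta<1$ and $t\le\beta cn$. There is a randomized map from $n$ fields of strength $c$ to $\RR^N$ with the following properties. Under $\PP_0$ its output is standard Gaussian. Under $\PP$, given $w$, its output is within $o(1)$ of $\cN(\sqrt t\,w,I_N)$ in total variation as $n\to\infty$, uniformly in $N$, $t$ and $w$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:comparison}}

We construct $T$ so that, for every law $\pi$ on the sphere,
\begin{equation}\label{eq:onestep}
\E_0(L_1^\pi)^{1+p}\le\E K^\pi(T).
\end{equation}
This suffices. Indeed, let $\Phi(j,t)=\E_0L_{j,t}^{1+p}$. Apply the chain rule, and use \eqref{eq:onestep} for the posterior given $j$ fields and a channel of length $t$. This gives $\Phi(j+1,t)\le\E\Phi(j,t+T)$, and iteration proves the theorem.

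Fix $\eta\le1/10$ with $5\eta h(\theta_1)\le\eps/2$. Let $R\ge1$ be a constant chosen in Step 1. For the prior $\pi$, put
\[
\cH=\E h(|a_R|^2),\qquad \bar q=\E|a_R|^2\le2\cH/c .
\]

\textbf{Step 1} (Upper bound for one field). The map $\pi\mapsto D^\pi(1,0)$ is convex, so $D^\pi(1,0)\le\E D^{\pi_t}(1,0)$ for every $t$. Apply Lemma \ref{lem:one} to $\pi_t$ and average over $t\in[0,R]$. The function $\E h(|a_t|^2)$ is nondecreasing in $t$. By \eqref{eq:immse}, the average of $\E\|\Sigma_t\|_{\HS}^2$ is at most $\bar q/R$. Hence, for $R=R(c,\eta)$ large enough,
\[
D^\pi(1,0)\le(1+\eta)\cH+C(c,\eta)\,\bar q/R\le(1+2\eta)\cH .
\]
The functional $M$ is also convex, and $M(\pi_t)\le3|a_t|^2+2\|\Sigma_t\|_{\HS}^2$. The same averaging gives $M(\pi)\le5\bar q$. Since $M_n\le M_2$ for $n\ge2$, formula \eqref{eq:mehler} yields
\[
\E_0(L_1^\pi-1)^2=\sum_{n\ge1}c^nM_n(\pi)\le C\cH .
\]
For $z\ge0$ and $p\le1/2$, Taylor's theorem gives
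\[
z^{1+p}-z-pz\log z\le\tfrac12p^2\max(z,z^{3/2})\log^2z\le Cp^2(z-1)^2 .
\]
Therefore
\begin{equation}\label{eq:upperone}
\E_0(L_1^\pi)^{1+p}-1\le p\,(1+2\eta+Cp)\,\cH .
\end{equation}

\textbf{Step 2} (Definition of $T$). Let $\lambda=(1+5\eta)p/2$. For small $p$, the measure $\lambda e^{-s}s^{-1}\ud s$ on $(\eta,\infty)$ has mass less than one. Let $T=R+2cs/p$ with $s$ distributed according to this measure, and let $T=0$ with the remaining probability. By \eqref{eq:frullani}, for $\theta\le\theta_1$,
\[
\E e^{p\theta T/2}-1\le2\lambda h(\theta)+\lambda\big(e^{p\theta_1R/2}-1\big)\int_\eta^\infty e^{-(1-c\theta_1)s}\frac{\ud s}{s}\le p(1+5\eta)h(\theta)+Cp^2 .
\]
This proves \eqref{eq:mgf} for small $p$.

\textbf{Step 3} (Lower bound for the channel). For any prior with mean $a$, Jensen's inequality and \eqref{eq:immse} give $K(t)\ge e^{pD(0,t)}\ge e^{pt|a|^2/2}$. Apply this to $\pi_R$, and use the chain rule and $K^\pi(R)\ge1$. We obtain
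\[
K^\pi(R+2cs/p)-1\ge\E_0\big[Z_R^{1+p}\big(e^{cs|a_R|^2}-1\big)\big],
\]
where $Z_R$ is computed for $\pi$. For $\theta\le1$, the part of \eqref{eq:frullani} with $s\le\eta$ is at most $\eta c\theta\le2\eta h(\theta)$. Integrating over $s>\eta$ thus gives
\[
\E K^\pi(T)-1\ge2\lambda(1-\eta)\,\E_0\big[Z_R^{1+p}h(|a_R|^2)\big].
\]
Now $z^{1+p}\ge2^{-p}z-p\mathbf 1_{z<1/2}$ for $z\ge0$. Also $z\log z-z+1\ge\frac17\mathbf 1_{z<1/2}$, so that
\[
\PP_0(Z_R<1/2)\le7D^\pi(0,R)\le\tfrac72R\,\bar q\le C\cH .
\]
Since $\E_0[Z_R\,h(|a_R|^2)]=\cH$ and $h(|a_R|^2)\le h(1)$, we conclude that
\[
\E K^\pi(T)-1\ge p(1+5\eta)(1-\eta)(1-Cp)\,\cH .
\]
We have $(1+5\eta)(1-\eta)>1+3\eta$, and the constants do not depend on $p$ or $\pi$. So for small $p$ this exceeds the bound \eqref{eq:upperone}, which proves \eqref{eq:onestep}. \qed

\medskip
By homogeneity, Theorem \ref{thm:comparison} also holds for unnormalized restrictions of $\nu$.

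\subsection{The direct part with noise}\label{sec:noisy}

Fix $c<1$ and write $b=b_c$. Set
\[
\theta_0=\frac{1+1/c}{2},\qquad U=1+\frac{4(h(\theta_0)+2)}{\theta_0-1}.
\]
By \eqref{eq:barrier}, $b(u)\ge u/2$ for $u\ge U$. Since $F_t\le t/2$, the supremum defining $\Gamma_{k,c}$ may be restricted to $t\le Uk$ once $k\ge U$. In particular $\Gamma_{k,c}\le Uk/2$.

The function $b$ is convex, nondecreasing and $1/(2c)$-Lipschitz. Hence for $n\le k$ the difference
\[
\Psi(t)=n\,b(t/n)-k\,b(t/k)
\]
is nonnegative and nondecreasing in $t$. These two properties of $\Psi$ also hold for $c=1$.

\begin{lemma}\label{lem:moment}
Fix $\alpha\in(0,1]$ and $\eps\in(0,1)$. Let $p$ be sufficiently small and then $k$ sufficiently large, depending only on $c,\alpha,\eps$ and $p$. Let $n=\lfloor\alpha k\rfloor$, let $A\subseteq\{\Gamma_{k,c}\le\gamma\}$, and let $t_0\in[0,Uk]$. Then
\[
\E_0(L_n^A)^{1+p}\le K^A(t_0)+e^{-pk}+\exp\big(p[\gamma+3\eps k-\Psi(t_0)]\big).
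\]
\end{lemma}

\begin{proof}
Apply Theorem \ref{thm:comparison} with $\theta_1=\max\{\theta_0,\,1/c-\alpha/(2U)\}$, and let $S=T_1+\dots+T_n$. We split $\E K^A(S)$ into three parts. The event $S\le t_0$ contributes at most $K^A(t_0)$.

Next, $K^A(t)\le e^{p(1+p)t/2}$ by Jensen's inequality. If $p\le(\theta_0-1)/2$, then \eqref{eq:mgf} shows that the event $S>Uk$ contributes at most
\[
e^{-p(\theta_0-1)Uk/4}\,\E e^{p\theta_0S/2}\le e^{-pk}.
\]

Finally, let $t\in[t_0,Uk]$. The maximizer in the definition of $b(t/n)$ is $(1/c-n/t)_+\le\theta_1$. So Chernoff's bound gives
\[
\PP(S>t)\le\exp\big(-p[n\,b(t/n)-\eps k]\big).
\]
Put $t'=(t+1)(1+p)/(1-p)$, which is at most $k^2$. By Lemma \ref{lem:F} and Chebyshev's inequality, each $w\in A$ satisfies
\[
\log Z_{t'}(g+\sqrt{t'}\,w)\le\gamma+k\,b(t'/k)+2\sqrt{t'}
\]
with probability at least $3/4$. For $p\le1/3$ we have $t'-t\le3pUk+2$. Lemma \ref{lem:RH} therefore gives
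\[
K^A(t+1)\le\exp\big(p[\gamma+k\,b(t/k)+\eps k]\big)
\]
for $p$ small and $k$ large. Thus the event $t<S\le t+1$ contributes at most $\exp(p[\gamma+2\eps k-\Psi(t_0)])$. At most $Uk+1\le e^{p\eps k}$ such intervals are needed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 1, for $\sigma>0$]
Let $\alpha<\alpha'<1$, $n=\lfloor\alpha k\rfloor$ and $t_0=\alpha'ck$. Then $b(t_0/k)=0$, while $b(t_0/n)$ is bounded away from zero. So $\Psi(t_0)\ge5\eps k$ for some fixed $\eps\in(0,1)$. Choose $p$ as in Lemma \ref{lem:moment}, with $(1-p)/(1+p)\ge\alpha'$.

By (b) and Scheff\'e's lemma, $Z_{ck}\to1$ in $L^1(\PP_0)$, and hence in $\PP$-probability. Together with (c), this gives numbers $\eta_N\to0$ and sets $A$ with $\nu(A)\to1$ on which
\[
\Gamma_{k,c}(w)\le\eps k,\qquad \PP_g\{Z_{ck}(g+\sqrt{ck}\,w)\le1+\eta_N\}\ge1-\eta_N .
\]
Lemma \ref{lem:RH} gives $K^A(t_0)\le1+o(1)$. Lemma \ref{lem:moment} then gives $\E_0(L_n^A)^{1+p}\le1+o(1)$. Since $\E_0L_n^A\to1$, strict convexity forces $L_n^A\to1$ in $L^1(\PP_0)$. Finally, $\E_0|L_n-L_n^A|=1-\nu(A)\to0$.
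\end{proof}

\subsection{Removing the noise}

We now replace nearly noiseless fields by fields of fixed strength. The \emph{affinity} of a group of observations is $\E_0\sqrt L$, where $L$ is their likelihood ratio. It tends to one if and only if $\E_0|L-1|\to0$. The following lemma is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:hell}
For $\delta,\eps\in(0,1)$ there are $c\in[1/2,1)$ and $C$ such that the following holds for all $c_*\in(c,1)$ and all priors $\pi$. Let $\cA_*$ be the affinity of one field of strength $c_*$. Let $\cA$ be the affinity of one field of strength $c$ together with a channel of length $\eps$. Then
\[
\cA_*\ge\cA-C\min\{1,\mathsf n(\pi)\},\qquad\text{where }\ \mathsf n(\pi)=\frac{\pi^{\otimes2}\{|w-w'|<\delta\}}{1-c_*}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 1, for $\sigma=0$]
Let $n=\lfloor\alpha k\rfloor$. Fix $\beta\in(1,1/\alpha)$ and $\eps\in(0,1)$ with $\alpha(1+4\eps)<1$, and put $c_*=1-k^{-\beta}$. The vector $G^\top w\in\RR^n$ differs from its version of strength $c_*$ by at most $\sqrt{2nk^{-\beta}}\to0$ in mean. So it suffices to show that the affinity of $n$ fields of strength $c_*$ tends to one.

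\textbf{Step 1} (Small balls). Let $A=\{\Gamma_{k,1}\le k\log2\}$, so that $\nu(A)\to1$. For $w\in A$ and $k\le t\le k^2$ we have
\[
I_t(w)\ge\frac k2\Big(1+\log\frac tk\Big)-k\log2 .
\]
Taking $t=k/d^2$ in item 3 of Lemma \ref{lem:F} gives
\begin{equation}\label{eq:ball}
\nu\{w':|w'-w|\le d\}\le(2d)^k\qquad\text{for }w\in A,\ k^{-1/2}\le d\le1 .
\end{equation}
In Steps 2 and 3 the prior is $\nu_A$. This changes all total variation distances by $o(1)$.

\textbf{Step 2} (Posteriors have few close pairs). Consider at most $n$ fields of strengths at most $c_*$, and a channel of length at most $k$. Let $L$ be their likelihood ratio, and let $w'$ be a sample from the posterior. We claim that, for some $\delta=\delta(\alpha,\beta)\in(0,1)$ and all large $k$,
\begin{equation}\label{eq:near}
\PP(|w-w'|<\delta)\le3e^{-k/2}.
\end{equation}
The left side equals $\E[W/L]$, where $W\le L$ is the part of the integral defining $L$ that comes from $|w'-w|<\delta$. We have $\PP(L\le e^{-k})\le e^{-k}$. The event $\mathcal E=\{\sum_iy_i^2\le4k\}$ has probability at least $1-e^{-k/2}$. So it suffices to show that $\E[W\mathbf 1_{\mathcal E}]\le e^{-2k}$.

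Condition on $w$ and the $y_i$, and fix $w'$ with $w\cdot w'\ge0$. By \eqref{eq:mehler}, the $i$-th field contributes a factor of at most $(1-c_*w\cdot w')^{-1/2}e^{y_i^2/2}$ to the expected likelihood of $w'$. The channel contributes at most $e^k$. Also $1-c_*w\cdot w'\ge\max\{|w-w'|^2/2,\,k^{-\beta}\}$. Split the ball into dyadic shells and an inner ball of radius between $k^{-1/2}$ and $2k^{-1/2}$. By \eqref{eq:ball} and $\nu(A)\ge1/2$,
\[
\E[W\mathbf 1_{\mathcal E}]\le2e^{3k}\Big[\sum_{i\ge0}\big(6(2^{-i}\delta)^{1-\alpha}\big)^k+\big(4k^{-(1-\alpha\beta)/2}\big)^k\Big].
\]
This is at most $e^{-2k}$ for $\delta$ small and $k$ large, which proves \eqref{eq:near}.

\textbf{Step 3} (Replacement). Take $c$ from Lemma \ref{lem:hell} for these $\delta$ and $\eps$. Let $\cA_j$ be the affinity of $j$ fields of strength $c_*$, $n-j$ fields of strength $c$, and a channel of length $(n-j)\eps$. Condition on the observations common to $\cA_j$ and $\cA_{j+1}$, which have likelihood ratio $L$ and posterior $\pi$. Lemma \ref{lem:hell}, the Cauchy--Schwarz inequality and \eqref{eq:near} give
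\[
\cA_j-\cA_{j+1}\le C\,\E_0\big[\sqrt L\min\{1,\mathsf n(\pi)\}\big]\le C\big(\E\,\mathsf n(\pi)\big)^{1/2}\le C\big(3k^\beta e^{-k/2}\big)^{1/2}.
\]
Hence $\cA_n\ge\cA_0-o(1)$.

By Lemma \ref{lem:sim}, the observations in $\cA_0$ can be simulated from $n+\lceil4\eps n\rceil$ fields of strength $c$. Conditions (b) and (c) for the value $1$ imply the same conditions for $c$, because $\E_0|Z_t-1|$ is monotone in $t$ and $b_c\ge b_1$. Since $\alpha(1+4\eps)<1$, Section \ref{sec:noisy} shows that $\cA_0\to1$.
\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}[Orthogonal points]\label{ex:orth}
Let $x$ be uniform on $\{\sqrt Ne_i\}_{i\le N}$, with $m=0$, $v=1$ and $\sigma=0$. By symmetry, $I_t$ does not depend on $w$ and equals the mutual information of the channel. So $I_t\le\min\{t/2,\log N\}$. Averaging over the unplanted coordinates inside the logarithm gives
\[
F_t\le\E\log\big(1+N^{-1}e^{t/2+\sqrt t\,g_1}\big),
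\]
which is $O(\sqrt{\log N})$ for $t\le2\log N$. Since $I_t$ is nondecreasing,
\[
I_t=\min\{t/2,\log N\}+O(\sqrt{\log N})\qquad\text{uniformly in }t.
\]
Let $k\sim\kappa\log N/\log\log N$. Condition (b) holds because $\mathrm{Var}\,Z_k\le e^k/N$. Condition (c) is decided at $t=k^2$, where $\log N$ is compared with $\frac k2(1+\log k)$. It holds for $\kappa<2$ and fails for $\kappa>2$. This is the threshold found in \cite{Mec}.
\end{example}

\begin{example}[Sparse vectors]\label{ex:sparse}
Let $x=\sqrt{N/s}\,\mathbf 1_S$, where $S$ is a uniformly random set of $s=N^{1-\beta+o(1)}$ coordinates and $1/2<\beta<1$. Take $m=0$, $v=1$ and $\sigma>0$, and suppose for simplicity that $s$ divides $N$.

Condition (b) concerns the detection of a sparse normal mean \cite{Ing,DJ,HJ}. It is known that $Z_t\to1$ if $t/(2s\log N)$ tends to a limit below $\varrho(\beta)$, and that this fails if the limit is above $\varrho(\beta)$. Here $\varrho(\beta)=\beta-1/2$ for $\beta\le3/4$, and $\varrho(\beta)=(1-\sqrt{1-\beta})^2$ otherwise.

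For (c), symmetry gives $F_t=D(0,t)\ge(t/2-\log\binom Ns)_+$. In the other direction, $\nu$ is a mixture of priors that choose one coordinate from each of $s$ equal blocks. Convexity of $D$ and Example \ref{ex:orth} give a matching upper bound, so
\[
F_t=(t/2-\beta s\log N)_++o(s\log N).
\]
Hence $\Gamma_{k,c}=(kh(1)-\beta s\log N)_++o(s\log N)$ when $k\asymp s\log N$. By Theorem \ref{thm:main}, the threshold is
\[
k^*=2s\log N\cdot\min\Big\{(1+\sigma^2)\,\varrho(\beta),\ \frac{\beta}{\log(1+\sigma^{-2})}\Big\}.
\]
That is, $\Delta(k)\to0$ if $k/k^*$ tends to a limit in $(0,1)$, and not if the limit exceeds one. The first term corresponds to the detection boundary for sparse regression in \cite{ITV}. The second corresponds to the all-or-nothing threshold in \cite{RXZ}. The first is smaller for large $\sigma$, and the second is smaller for small $\sigma$.
\end{example}

\begin{example}[Cavity fields in the Sherrington--Kirkpatrick model]
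Let $x$ be drawn from the SK Gibbs measure at inverse temperature below $1/2$, with any fixed external field. Take $m=\av x$, $v=1-q$ and $\sigma=0$, where $q$ is the replica-symmetric overlap. Write $\E_\ud$ for the average over the disorder.

By \cite[Theorem 1.4.1]{Tal}, $\E_\ud\av{\exp(\kappa N(x^1\cdot x^2/N-q)^2)}\le C$ for some $\kappa>0$. By Jensen's inequality, bounds of the same form hold for $|x-m|^2/N-v$ and for $(x^1-m)\cdot(x^2-m)/N$. Hence one holds for $w^1\cdot w^2$, with a smaller $\kappa$.

Let $k\to\infty$ with $k=o(\sqrt N)$. Then (a) holds, and (b) follows from $\mathrm{Var}\,Z_k=\av{e^{k\,w^1\cdot w^2}}-1$. For (c), Jensen's inequality gives
\[
F_t(w)\le\log\int e^{\kappa N(w\cdot w')^2}\nu(\ud w')+\frac{t^2}{4\kappa N}.
\]
The first term is bounded in probability. The second is $o(1)$ for $t\le4k$. For $4k\le t\le k^2$ it lies below $k\,b_1(t/k)$, which is at least $t/5$.

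If instead $k$ is at least of order $\sqrt N$ along a subsequence, then (b) fails, because the channel is detected by its norm. Applying Theorem \ref{thm:main} along subsequences, we find that $k$ cavity fields satisfy \eqref{eq:intro} in the bounded-Lipschitz metric, in probability over the disorder, if and only if $k=o(\sqrt N)$.
\end{example}

\section{Proof of Theorem \ref{thm:entropy} and of the converse}\label{sec:converse}

\subsection{The entropy formula}

Fix $c<1$, and let $b$ and $U$ be as in Section \ref{sec:noisy}.

\begin{lemma}\label{lem:HJ}
For every prior and every $u\ge0$, we have $D(0,uk)\le D(k,0)+k\,b(u)+u\sqrt k$.
\end{lemma}

\begin{proof}
We may assume $u>0$. The chain rule, the lower bound in Lemma \ref{lem:one}, Jensen's inequality and \eqref{eq:barrier} give
\[
D(j+1,t)-D(j,t)\ge h(q(j,t))\ge\tfrac u2\,q(j,t)-b(u).
\]
By \eqref{eq:immse}, $D(j,t+u)-D(j,t)\le\frac u2q(j,t+u)$. Therefore
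\[
D(j,t+u)\le D(j+1,t)+b(u)+\tfrac u2\big[q(j,t+u)-q(j,t)\big].
\]
Take $t=s+(k-j-1)u$, sum over $0\le j<k$, and average over $s\in[0,2u\sqrt k]$. Since $q(j,\cdot)$ is nondecreasing with values in $[0,1]$, each bracket has average at most $1/(2\sqrt k)$. To finish, use $D(0,s+uk)\ge D(0,uk)$ and $D(k,s)\le D(k,0)+s/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:entropy}]
Consider a partition of the sphere into $r$ sets $A_i$ of positive mass. Then
\begin{equation}\label{eq:classes}
0\le\sum_i\nu(A_i)\,D^{\nu_{A_i}}(k,0)-D(k,0)\le\log r,
\end{equation}
because the middle expression is the mutual information between the label $i$ and the fields. We use two partitions, each with $r\le U/\eps+2$. Null sets are discarded.

For the upper bound, let $A_i=\{(i-1)\eps k\le\Gamma_{k,c}<i\eps k\}$. Lemma \ref{lem:moment} with $\alpha=1$ and $t_0=0$ gives $\E_0(L_k^{A_i})^{1+p}\le3e^{p(i+3)\eps k}$. By Jensen's inequality,
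\[
D^{\nu_{A_i}}(k,0)\le\frac1p\log\E_0\Big(\frac{L_k^{A_i}}{\nu(A_i)}\Big)^{1+p}\le(i+3)\eps k+\frac1p\log3+\frac{1+p}{p}\log\frac1{\nu(A_i)} .
\]
Averaging over $i$ and using \eqref{eq:classes}, we get $D(k,0)\le\av{\Gamma_{k,c}}+4\eps k+C(c,\eps)$.

For the lower bound, note that $t\mapsto F_t(w)-k\,b(t/k)$ is Lipschitz, with a constant depending only on $c$. So we can partition the sphere into sets $A_i$ such that on $A_i$ the value at $t_i=i\eps k\le Uk$ is at least $\Gamma_{k,c}(w)-C(c)\eps k$. Lemma \ref{lem:HJ} and item 2 of Lemma \ref{lem:F} give
\[
D^{\nu_{A_i}}(k,0)\ge\int\Gamma_{k,c}\,\ud\nu_{A_i}-C(c)\eps k-U\sqrt k .
\]
Average over $i$ and use \eqref{eq:classes} again. Since $\eps$ is arbitrary, the theorem follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}, part 2}\label{sec:convproof}

Suppose that $\Delta(k)\to0$, and let $n=\lfloor\alpha k\rfloor$.

\textbf{Step 1} (Thin shell). Unconditionally, $\Theta^\top(x-m)+\sigma\xi=\sqrt S\,\zeta$, where $S=|x-m|^2/N+\sigma^2$ and $\zeta$ is an independent standard Gaussian vector. Testing against bounded Lipschitz functions of the norm shows that
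\[
\sqrt k\,\log\frac{S}{v+\sigma^2}+\sqrt k\,\log\frac{|\zeta|^2}{k}
\]
converges in law to $\cN(0,2)$. The second term is independent of the first and has the same limit. So the characteristic function of the first term tends to one. This proves (a) for $k$, and hence for $n$. From now on we work with $w$.

\textbf{Step 2} (The case $\sigma>0$). We have $\E_0|L_k-1|\to0$, so Lemma \ref{lem:sim} gives (b) for $n$. Also $\PP(L_k>2)\le\E_0|L_k-1|\to0$, and $\log L_k\le kh(1)+|Y|^2/2$. The Cauchy--Schwarz inequality then gives $D(k,0)=o(k)$. By Theorem \ref{thm:entropy}, $\av{\Gamma_{k,c}}=o(k)$. Since $0\le\Gamma_{n,c}\le\Gamma_{k,c}$, condition (c) holds for $n$.

\textbf{Step 3} (The case $\sigma=0$, for $t$ of order $k$). Let $c'<1$. For any Borel set $B$, the function $y\mapsto\PP(\sqrt{c'}y+\sqrt{1-c'}\xi\in B)$ is bounded by one and is $(1-c')^{-1/2}$-Lipschitz. So $k$ fields of strength $c'$ are asymptotically Gaussian in total variation, and Step 2 applies to them. Taking $c'>\alpha$ gives (b) for $n$.

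As $c'\to1$, the barrier $b_{c'}$ tends to $b_1$ locally uniformly. Hence, for every fixed $J$,
\[
\sup_{t\le2^Jk}\{F_t(w)-n\,b_1(t/n)\}=o(k)\quad\text{in probability}.
\]
It remains to find $J$ such that, with probability tending to one,
\begin{equation}\label{eq:goal}
I_t(w)\ge\frac n2\Big(1+\log\frac tn\Big)\qquad\text{for all }t\in[2^Jk,\,k^2].
\end{equation}

\textbf{Step 4} (Small balls). Let $d_j=2^jk^{-1/2}$ for $j\ge0$. Let $B_j$ be the set of $w$ whose closed ball of radius $d_j$ has $\nu$-mass greater than $(14d_j)^k$. At most $1+\log_2k$ of these sets are nonempty. A maximal subset of $B_j$ with mutual distances greater than $2d_j$ has at most $(14d_j)^{-k}$ points.

Let $\mathcal S\subseteq\RR^k$ be the union, over all $j$ and all such points $w_i$, of the balls of radius $3d_j\sqrt k$ around $G^\top w_i$. For each $w\in\bigcup_jB_j$, Markov's inequality gives $\PP(G^\top w\in\mathcal S)\ge1/2$. On the other hand, a ball of radius $4d_j\sqrt k$ has Gaussian measure at most $(7d_j)^k$. So the $1$-neighborhood of $\mathcal S$ has Gaussian measure at most $(1+\log_2k)2^{-k}$. The test function $(1-\mathrm{dist}(\cdot,\mathcal S))_+$ now shows that $\nu(\bigcup_jB_j)\to0$. On the complement $A$ of this union,
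\[
\nu\{w':|w'-w|\le d\}\le(28d)^k\qquad\text{for all }d\ge k^{-1/2}.
\]

\textbf{Step 5} (From small balls to information). Fix $\alpha'\in(\alpha,1)$ and put $\eta=(1-\alpha')/2$. For $u=2^j\in[2,k]$, let
\[
t=uk,\qquad \mathcal I=\tfrac12\alpha'k\log u,\qquad B=\{w\in A:I_t(w)\le\mathcal I\}.
\]
Suppose that $\nu(B)>0$. By item 2 of Lemma \ref{lem:F}, the channel of length $t$ with prior $\nu_B$ has mutual information at most $\mathcal I$. By \eqref{eq:immse}, its minimum mean square error is then at most $2\mathcal I/t$. So a posterior sample $w'$ satisfies
\[
I(w;w')\le\mathcal I,\qquad \E|w-w'|^2\le\frac{2\log u}{u}.
\]
Let $d^2=2\log u/(\eta u)\ge1/k$. The event $|w-w'|\le d$ has probability at least $1-\eta$. Under $\nu_B^{\otimes2}$ it has probability at most $(28d)^k/\nu(B)$. The data processing inequality gives
\[
(1-\eta)\log\frac{\nu(B)}{(28d)^k}\le\mathcal I+\log2 .
\]
Since $\alpha'<1-\eta$, it follows that $\nu(B)\le e^{-k}$ whenever $j\ge J(\alpha')$.

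A union bound shows that, with probability tending to one, $I_{2^jk}(w)\ge\frac12\alpha'k\log2^j$ for all $j\ge J$ with $2^j\le k$. Since $I_t$ is nondecreasing and $\alpha'>\alpha$, this implies \eqref{eq:goal} after increasing $J$. \qed

\appendix
\section{Supplementary proofs for Section \ref{sec:direct}}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:one}]
Put $V_0=1-c|a|^2$ and
\[
X=y-\sqrt c\,g\cdot a=\sqrt c\,g\cdot(w-a)+\sqrt{1-c}\,\xi .
\]
Let $P_g=\cL(X\mid g)$ and $P_*=\cN(0,V_0)$. Since $\E X^2=V_0$ and $\E y^2=1$,
\[
D^\pi(1,0)=h(|a|^2)+\E\,\KL(P_g\|P_*).
\]
This gives the lower bound.

Given $w$, the variable $X$ has variance $V=V_0-2c(w-a)\cdot a\in[1-c,5]$, and $\E(V-V_0)^2\le4a^\top\Sigma a$. Let $\tilde P_g$ be the law of $X\sqrt{V_0/V}$ given $g$. The Donsker--Varadhan inequality gives
\[
\KL(P_g\|P_*)=\KL(P_g\|\tilde P_g)+\int\log\frac{\ud\tilde P_g}{\ud P_*}\,\ud P_g\le2\KL(P_g\|\tilde P_g)+\chi^2(\tilde P_g\|P_*).
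\]
By joint convexity, $\KL(P_g\|\tilde P_g)$ is at most the average over $w$ of the relative entropy between two Gaussians. Both have variance bounded below, and they differ by the scale factor $\sqrt{V_0/V}$. Hence $\E\,\KL(P_g\|\tilde P_g)\le Ca^\top\Sigma a$.

Next let $u=\sqrt{c/V}\,(w-a)$. Then $X/\sqrt V=g\cdot u+\sqrt{1-|u|^2}\,\xi$, and $|u|^2\le1-(1-c)/5$. With $u'$ an independent copy of $u$, formula \eqref{eq:mehler} gives
\[
\E\chi^2(\tilde P_g\|P_*)=\E\frac{u\cdot u'}{1-u\cdot u'}\le|\E u|^2+C\,\E(u\cdot u')^2 .
\]
Here $\E(u\cdot u')^2\le C\|\Sigma\|_{\HS}^2$. Also
\[
|\E u|^2=c\,\big|\E(w-a)(V^{-1/2}-V_0^{-1/2})\big|^2\le Ca^\top\Sigma a .
\]
Finally, $a^\top\Sigma a\le\eta'|a|^2+\|\Sigma\|_{\HS}^2/(4\eta')$ for any $\eta'>0$, and $|a|^2\le2h(|a|^2)/c$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:RH}]
Let $r^2=(1-p)/(1+p)$ and $s=r^2t$. Let $P_rf(z)=\E f(rz+\sqrt{1-r^2}\,g)$ be the Ornstein--Uhlenbeck operator. Borell's reverse hypercontractive inequality \cite{Bor} gives, for this value of $r$ and all $f\ge0$,
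\[
\|P_rf\|_{L^{-p}(\gamma_N)}\ge\|f\|_{L^p(\gamma_N)} .
\]
Write $\ell_{t,w}(z)=e^{\sqrt t\,z\cdot w-t/2}$, $\Omega=\{Z_t\le\Lambda\}$ and $B_w=\Omega-\sqrt t\,w$. A Gaussian change of variables shows that
\[
P_r(\ell_{t,w}\mathbf 1_\Omega)=\ell_{s,w}\,f_w,\qquad\text{where } f_w(z)=(P_r\mathbf 1_{B_w})(z-\sqrt s\,w).
\]
Hence $\int_A\ell_{s,w}f_w\,\ud\nu\le P_r(Z_t\mathbf 1_\Omega)\le\Lambda$ pointwise. By H\"older's inequality,
\[
(Z_s^A)^{1+p}\le\Big(\int_A\ell_{s,w}f_w\,\ud\nu\Big)^p\int_A\ell_{s,w}f_w^{-p}\,\ud\nu\le\Lambda^p\int_A\ell_{s,w}f_w^{-p}\,\ud\nu .
\]
For $w\in A$, Borell's inequality gives
\[
\E_0[\ell_{s,w}f_w^{-p}]=\E_0(P_r\mathbf 1_{B_w})^{-p}\le1/\gamma_N(B_w)\le1/\kappa .
\]
Integrating over $w$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sim}]
Write the fields as $(G,Y)$, and draw an independent $\tau\sim\cN(\sqrt{t/c},1)$. If $|\tau|\le|Y|$, choose a unit vector $e\in\RR^n$ with $e\cdot Y=\tau$, as a measurable function of $(Y,\tau)$. Otherwise let $e$ be a fixed unit vector. The output is $Ge$. Under $\PP_0$ it is standard Gaussian.

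Under $\PP$, given $(w,Y)$, the columns of $G$ are independent with laws $\cN(\sqrt c\,y_iw,\,I-cww^\top)$. So on the event $|\tau|\le|Y|$, the output has conditional law $\cN(\sqrt c\,\tau w,\,I-cww^\top)$. The average of this law over $\tau$ is exactly $\cN(\sqrt t\,w,I)$. The error is therefore at most $\PP(|\tau|>|Y|)$. This tends to zero because $Y$ is standard Gaussian given $w$, and $t/c\le\beta n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hell}]
Write $M=M(\pi)\le2$ and $\mathsf n=\mathsf n(\pi)$. We may assume $\mathsf n\le1$. Norms below are those of $L^2(\PP_0)$.

\emph{The cost of weakening the field.} Let $L_*$ and $L$ be the likelihood ratios of one field of strength $c_*$ and of strength $c$. Couple them by adding independent Gaussian noise to $g$ and rescaling. Then $L$ is a conditional expectation of $L_*$. With $Q=w\cdot w'$ under $\pi^{\otimes2}$, formula \eqref{eq:mehler} gives
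\[
\chi^2:=\|L_*-1\|^2=\E\frac{c_*Q}{1-c_*Q},\qquad
\omega^2:=\|L_*-L\|^2=\E\frac{(c_*-c)Q}{(1-c_*Q)(1-cQ)} .
\]
Pairs with $|w-w'|<\delta$ contribute at most $\mathsf n$ to each expression. On the other pairs we expand to first order in $Q$, with a remainder of order $Q^2$. This gives a constant $C_\delta$, independent of $c$ and $c_*$, such that
\[
\chi^2\le C_\delta M+\mathsf n,\qquad \omega^2\le(1-c)C_\delta M+\mathsf n .
\]
Split according to whether $L\ge1/2$, and use $\PP_0(L<1/2)\le4\chi^2$ and $\omega\le\chi$. We get
\[
\|\sqrt{L_*}-\sqrt L\|^2\le2\omega^2+2\chi\omega\le4\chi\omega .
\]
Both $\|\sqrt{L_*}-1\|$ and $\|\sqrt L-1\|$ are at most $\chi$. Therefore
\begin{equation}\label{eq:cost}
\E_0\sqrt L-\cA_*=\tfrac12\big(\|\sqrt{L_*}-1\|^2-\|\sqrt L-1\|^2\big)\le2\chi^{3/2}\omega^{1/2}\le2(1-c)^{1/4}\Big(C_\delta M+\frac{\mathsf n}{1-c}\Big).
\end{equation}

\emph{The gain from the channel.} We first claim that every prior $\pi'$ satisfies
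\begin{equation}\label{eq:gain}
1-\E_0\sqrt{Z^{\pi'}_\eps}\ge\eps^2M(\pi')/48 .
\end{equation}
For any statistic $S$, the Cauchy--Schwarz inequality gives
\[
(\E S-\E_0S)^2\le4\Big(1-\E_0\sqrt{Z^{\pi'}_\eps}\Big)(\E S^2+\E_0S^2).
\]
Take first $S=z\cdot\int w\,\ud\pi'$. The difference of means is $\sqrt\eps M_1(\pi')$, and the second moments sum to at most $3M_1(\pi')$. Take next $S=z^\top Bz-\mathrm{tr}B$, where $B=\int ww^\top\ud\pi'$. The difference of means is $\eps M_2(\pi')$, and the second moments sum to at most $9M_2(\pi')$. Together these prove \eqref{eq:gain}.

Now let $\pi'$ be the posterior after the field of strength $c$. Since $\E_0[L\pi']=\pi$, the Cauchy--Schwarz inequality gives
\[
M\le\E_0\big[\sqrt L\,M(\pi')\big]\,\E_0L^{3/2}.
\]
Also $\E_0L^{3/2}\le1+\chi^2\le2+2C_\delta$. By the chain rule and \eqref{eq:gain},
\[
\E_0\sqrt L-\cA\ge\frac{\eps^2M}{96(1+C_\delta)} .
\]
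For $c$ close enough to one, this exceeds the term in \eqref{eq:cost} that contains $M$. The lemma follows.
\end{proof}

\end{document}
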